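# PFGM++ at Finite $D$: Sharp Rates of Convergence to Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

PFGM++ generates $N$-dimensional data by following an electric field in $N+D$ dimensions. Xu et al. (2023) proved that this field tends to the diffusion field as $D\to\infty$. Their theorem has no rate, and they suggest $D\gg N$ as the regime where the limit applies. We determine the worst-case mean squared gap between the two fields, over all data distributions, for every $N\ge1$ and $D\ge3$. Up to absolute constants, it is
$$\sqrt N\,\log\Big(1+\frac{N^2}{D^2}\Big)+\frac{N^2}{D(N+D)}.$$
The gap therefore vanishes uniformly in the data exactly when $D\gg N^{5/4}$. Per coordinate, its sharp dimension-free order is $D^{-1/2}$. The exponent $5/4$ is also optimal for the mean distance between the fields. Finally, we give a rate for the convergence of entire sampling trajectories, including the generated samples.

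## 1 Introduction

Diffusion models (Song et al., 2021; Karras et al., 2022) come from heat flow, and Poisson flow generative models (Xu et al., 2022) come from electrostatics. PFGM++ (Xu et al., 2023) joins them through the number $D$ of augmented dimensions. Its central theorem says that, for a fixed $C^1$ data density, the rescaled electric field converges pointwise to the diffusion field as $D\to\infty$, and that the sampling trajectories match in the limit.

The theorem does not say how large $D$ must be. Expanding the perturbation kernel suggests $D\gg N$, and this condition does make the kernels close. The fields, however, are posterior means, which can react sharply to a small change of kernel. We show that the correct worst-case condition is $D\gg N^{5/4}$.

The paper has three contributions: **(1)** matching upper and lower bounds on the mean squared gap, with no assumption on the data (Sec 3.1); **(2)** a lower bound with the same exponent for the mean distance, which is the quantity Xu et al. measure numerically (Sec 3.2); **(3)** a quantitative trajectory limit that needs no early stopping (Sec 4).

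## 2 Background and Related Works

**The two fields.** Let $\mu$ be a probability measure on $\mathbb R^N$. Let $\varphi_s$ be the density of $\mathcal N(0,sI)$, put $\varphi=\varphi_1$, and let $p_\sigma=\varphi_{\sigma^2}*\mu$. Under the alignment $r=\sigma\sqrt D$, the PFGM++ kernel is a rescaling of the Student density
$$k(z)\propto(1+|z|^2/D)^{-(N+D)/2}.$$
With $z=(x-y)/\sigma$, the rescaled electric field and the diffusion field are
$$f_D(x,\sigma)=\sqrt D\,\frac{\mathbf E_x}{E_r}=\frac{\int z\,k(z)\,\mu(dy)}{\int k(z)\,\mu(dy)},\qquad f_\infty(x,\sigma)=-\sigma\nabla\log p_\sigma(x)=\frac{\int z\,\varphi(z)\,\mu(dy)}{\int\varphi(z)\,\mu(dy)}.\tag{1}$$
Each sampler solves $dx/d\sigma=f(x,\sigma)$ toward $\sigma=0$. The limit in Xu et al. (2023, Sec 4) is $f_D\to f_\infty$. Their statement omits the minus sign in (1).

**Heavy-tailed models.** Pandey et al. (2024) build diffusion models from Student kernels, again with a qualitative Gaussian limit. Guan et al. (2025) and Zhou et al. (2026) bound discretization errors for flows with Student sources. We know of no earlier sharp bound on $f_D-f_\infty$.

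**Unknown noise levels.** Student noise is Gaussian noise with a random variance, so $f_D$ is related to blind denoising. Kadkhodaie et al. (2026) compare blind and non-blind denoisers through the posterior of the noise level, assuming low intrinsic dimension. We also study that posterior, but for arbitrary data. Shen (2026) uses variance mixtures to obscure the noise level, as two of our examples do.

**Distribution-free regularity.** The closest sharp result is in arXiv:2612.37978, which finds the order $N^{5/4}$ for the worst-case root mean square acceleration of the Gaussian probability flow. That quantity is a time derivative along one flow, whereas we change the kernel. We do not use that result.

## 3 The Gap between the Electric Field and the Score

The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ involve absolute constants unless stated otherwise.

### 3.1 Sharp rate in mean square

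Define
$$\mathcal E(\mu)=\mathbb E_{x\sim p_\sigma}|f_D(x,\sigma)-f_\infty(x,\sigma)|^2,\qquad \mathcal E^*(N,D)=\sup_\mu\mathcal E(\mu).$$
Thus $\mathcal E(\mu)$ is the excess loss of the optimal PFGM++ network in the diffusion training objective at level $\sigma$. By scaling, $\mathcal E^*$ does not depend on $\sigma$.

**Theorem 1.** *For every $N\ge1$ and every real $D\ge3$,*
$$\mathcal E^*(N,D)\asymp\sqrt N\,\log\Big(1+\frac{N^2}{D^2}\Big)+\frac{N^2}{D(N+D)}.\tag{2}$$
*The supremum is unchanged if $\mu$ is restricted to smooth compactly supported densities, or to finite datasets.*

*Proof sketch.* Up to a term controlled by the posterior of the noise level, the gap is the relative Fisher information between the two perturbed data laws. Integration by parts bounds it through $|z|^2-N$, which has size $\sqrt N$. For the lower bound, take a random code just below capacity. Adding Gaussian noise of variance $O(N^{-1/2})$ destroys most of the relative entropy between the two laws. The Fisher information must then be large at some intermediate variance. Appendices A.2 and A.3 contain the full proof.

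**Corollary.** *(i) Along any sequence of pairs $(N,D)$ with $D\ge3$, we have $\mathcal E^*\to0$ if and only if $D/N^{5/4}\to\infty$. (ii) For $D\ge3$, $\sup_N\mathcal E^*(N,D)/N\asymp D^{-1/2}$.*

*Proof.* The right side of (2) is $\asymp N^{5/2}/D^2$ when $D\ge N$, and is $\gtrsim1$ otherwise. This gives (i). After division by $N$, its first term is $D^{-1/2}\varepsilon^{-1/2}\log(1+\varepsilon^2)$ with $\varepsilon=N/D$, and its second term is at most $1/D$. This gives the upper bound in (ii), and $N=\lceil D\rceil$ gives the lower bound. ∎

So the fields agree per coordinate once $D$ is large, whatever $N$ is. Agreement in the full Euclidean norm can require $D$ to be superlinear in $N$.

### 3.2 The same exponent in mean

A mean square can be dominated by rare inputs, so the rule $D\gg N$ might still hold for the mean distance. It fails there too.

**Theorem 2.** *For every $\kappa>0$, every $\sigma>0$ and all $N\ge N_\kappa$, there is a data distribution on $\mathbb R^N$ such that, for all $D\ge N^{1+\kappa}$,*
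$$\mathbb E_{x\sim p_\sigma}|f_D(x,\sigma)-f_\infty(x,\sigma)|\ge N^{5/4-\kappa}/D.$$

Theorem 1 bounds the left side by $CN^{5/4}/D$, so the exponent is optimal.

*Proof sketch.* A hidden bit sets the variance of most data coordinates, and so affects the inferred noise level. The other coordinates store this bit by secret sharing. We arrange that a very small change of the noise often decides whether the bit can be recovered. The log ratio of the two perturbed densities then has a large mean gradient. The construction is in Appendix A.4.

## 4 Matching Trajectories down to the Data

Start both ODEs at $\sigma_{\max}$ from the same point, drawn from $p_{\sigma_{\max}}$. Call the solutions $x^D_\sigma$ and $x^\infty_\sigma$.

**Theorem 3.** *Let $\mu$ be arbitrary and $D\ge3$. Almost surely, both solutions exist on $(0,\sigma_{\max}]$ and extend continuously to $\sigma=0$. With $\alpha=D^{-1/(20N+20)}$,*
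$$\mathbb E\sup_{0\le\sigma\le\sigma_{\max}}|x^D_\sigma-x^\infty_\sigma|\le C_N\,\sigma_{\max}\Big(\alpha+\mu\{|y|>\sigma_{\max}/\alpha\}^{1/2}\Big),$$
*where $C_N$ depends only on $N$.*

The bound tends to zero for every $\mu$. It is $O(\alpha)$ uniformly over data with a given bound on the second moment.

*Proof sketch.* Along a diffusion trajectory, the amplification of errors is bounded by the drop in $\sigma^Np_\sigma$. With high probability this drop is at most a small power of $D$ until $\sigma=\alpha\sigma_{\max}$. The remaining parts of both paths are short. See Appendix A.5.

## 5 Conclusion and Future Directions

We have found the exact worst-case order of the gap between PFGM++ and diffusion fields. Our bounds do not cover $D<3$, which includes the original PFGM, and we do not claim that the rate in Theorem 3 is sharp. The extremal distributions are specially built, so it would be useful to know which natural data classes obey the smaller threshold $D\gg N$.

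# Appendix

## A Proofs

### A.1 Notation and kernel estimates

Until A.5, take $\sigma=1$ and write
$$M=N+D,\quad \varepsilon=N/D,\quad T(z)=|z|^2-N,$$
$$p=\varphi*\mu,\quad q=k*\mu,\quad h=p/q,\quad v=\varphi/k.$$
For a density $g$ and a set $S$, write $g(S)=\int_Sg$. Posterior means of a function $F$ of the noise are
$$\langle F\rangle_\varphi=\frac{(F\varphi)*\mu}{p},\qquad\langle F\rangle_k=\frac{(Fk)*\mu}{q}.$$
By Jensen's inequality, these operations are contractions $L^j(\varphi)\to L^j(p)$ and $L^j(k)\to L^j(q)$. We have $h=\langle v\rangle_k$ and $\Delta p/p=\langle T\rangle_\varphi$. In particular, $\|\Delta p/p\|_{L^2(p)}\le\sqrt{2N}$.

The kernels $\varphi,z\varphi,k,zk$ are bounded and continuous. By Fatou's lemma, $\mathcal E$ is therefore lower semicontinuous under weak convergence. Its supremum is the same over every weakly dense class, which proves the last sentence of Theorem 1.

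We use the mixture representation $k=\int\varphi_s\,\pi(s)\,ds$, where $\pi$ is the density of $s=D/\chi^2_D$:
$$\pi(s)/\pi(1)=s^{-1}e^{-D\Phi(s)/2},\qquad\Phi(s)=\log s+1/s-1.\tag{3}$$
Differentiation gives
$$\frac{\nabla k}{k}=-\frac{Mz}{D+|z|^2},\qquad\frac{\Delta k}{k}=\frac{M(DT+2|z|^2)}{(D+|z|^2)^2}.\tag{4}$$
Consequently,
$$f_D-f_\infty=\nabla\log h+\mathbf e,\qquad\mathbf e=\Big\langle\frac{zT}{D+|z|^2}\Big\rangle_k.\tag{5}$$

**Lemma 1.** *We have $v=v_*e^{-\psi}$, where $v_*$ is a constant and $\psi=\frac T2-\frac M2\log(1+\frac TM)\ge0$. Moreover:*

*(a) $\sqrt{M/D}\le v_*\le e^{1/(6D)}\sqrt{M/D}$, and $h\le v_*$.*

*(b) Where $T\ge-M/2$, we have $\psi\le T^2/(2M)$ and $|\psi-T^2/(4M)|\lesssim|T|^3/M^2$.*

*(c) If $D\ge20N$, then*
$$\|T\|_{L^8(k)}\lesssim\sqrt N,\qquad\|\psi\|_{L^4(k)}+\|v-1\|_{L^4(k)}\lesssim\varepsilon,\qquad\|\Delta k/k-vT\|_{L^2(k)}\lesssim\varepsilon\sqrt N.$$

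*Proof.* The formula for $v$ follows from $\varphi\propto e^{-T/2}$ and $k\propto(1+T/M)^{-M/2}$. Evaluating at $T=0$,
$$v_*=\frac{\Gamma(D/2)}{\Gamma(M/2)}\Big(\frac D{2e}\Big)^{N/2}\Big(\frac MD\Big)^{M/2}=\sqrt{M/D}\;e^{\vartheta(D/2)-\vartheta(M/2)}.$$
Here the Stirling remainder $\vartheta(a)$ is decreasing and lies in $(0,1/(12a))$. This proves (a). Part (b) follows from the series for $\log(1+x)$ on $|x|\le1/2$ and from Taylor's theorem on $x\ge0$.

For (c), write Student noise as $\sqrt s\,G$ with $G$ standard Gaussian. Since $D\ge20$, we have $\mathbb Es^9=\prod_{j=1}^9D/(D-2j)\lesssim1$. Hence $\|s-1\|_8\le\|s\|_9\|1-1/s\|_{72}\lesssim D^{-1/2}$. The first bound follows from $T=s(|G|^2-N)+N(s-1)$.

As $T\ge-N\ge-M/2$, part (b) bounds $\psi$. Then (a) and $|v-1|\le v_*-1+v_*\psi$ give the second bound. Finally, (4) gives
$$|\Delta k/k-T|\le|T|(N+2|z|^2)/D+2M|z|^2/D^2.$$
This and $(v-1)T$ both have $L^2(k)$ norm $\lesssim\varepsilon\sqrt N$. ∎

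### A.2 Proof of Theorem 1: upper bound

When $D\ll N$ the two kernels are nearly singular. The next lemma nevertheless controls the Student posterior at Gaussian inputs.

**Lemma 2.** *Let $\omega(s)=(s-1)^2/s$ and $\bar s(z)=(D+|z|^2)/M$. For every $\mu$ and $D\ge3$, we have $\mathbb E_p\langle\omega(\bar s)\rangle_k\lesssim1/D$.*

*Proof.* Put $u_s=\varphi_s*\mu$. In the Student model, $s$ has posterior $\Pi_x(ds)=\pi(s)u_s(x)\,ds/q(x)$. Given the data point and the noise $z$, the variable $1/s$ is Gamma distributed with mean $1/\bar s$. Since $\omega$ is convex as a function of $1/s$,
$$\langle\omega(\bar s)\rangle_k(x)\le\int\omega\,d\Pi_x.$$

Let $\delta=1/\lceil\sqrt D\rceil$. The intervals $I_j=(1+j\delta,1+(j+1)\delta]$, $j\ge-1/\delta$, partition $(0,\infty)$. Set $R_j=\int_{I_j}u_s\,ds\big/\int_{I_0}u_s\,ds$. We claim that
$$p\{R_j>\Lambda\}\le1/\Lambda\qquad\text{for all }\Lambda>0.\tag{6}$$

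We use the maximal ergodic theorem of Hopf (1954). It states that if $P$ is a positive linear contraction of $L^1$ and $F\in L^1$, then $\int_{G_n}F\ge0$, where $G_n=\{\max_{1\le l\le n}\sum_{i=0}^{l-1}P^iF>0\}$.

Take $P$ to be convolution with $\varphi_{\delta/n}$, and $F=u_{s_0}-\Lambda u_1$ with $s_0>0$. Then $p(G_n)\le1/\Lambda$. By convergence of Riemann sums, any $x$ with $\int_0^\delta(u_{s_0+t}-\Lambda u_{1+t})(x)\,dt>0$ belongs to $G_n$ for all large $n$. Fatou's lemma gives (6) for intervals with positive left endpoint. Letting $s_0\downarrow0$ and applying it again covers the first interval.

Let $\theta=9/10$. By (6), $\mathbb E_pR_j^\theta\le10$. By (3), $\pi\gtrsim\pi(1)$ on $I_0$. Jensen's inequality therefore gives
$$\int_{I_j}\omega\,d\Pi_x\le\Big(\int_{I_j}\omega^{1/\theta}d\Pi_x\Big)^\theta\lesssim R_j(x)^\theta\,\sup_{s\in I_j}\omega(s)\Big(\frac{\pi(s)}{\pi(1)}\Big)^\theta.$$
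It remains to sum the suprema.

On $(0,2]$ we have $\Phi\gtrsim\omega$, so the expression under the supremum is $\lesssim\omega e^{-cD\omega}\lesssim D^{-1}e^{-c'D(s-1)^2}$. These intervals contribute $O(1/D)$.

On $[2,\infty)$, split $D=3+(D-3)$ in (3). The expression is $\lesssim s^{1-5\theta/2}e^{-cD}=s^{-5/4}e^{-cD}$. These intervals contribute $O(\sqrt D\,e^{-cD})=O(1/D)$. ∎

**The remainder.** For every $\mu$,
$$\mathbb E_p|\mathbf e|^2\lesssim\frac{N^2}{DM}.\tag{7}$$
If $D\ge20N$, Lemma 1 gives $\mathbb E_p|\mathbf e|^2\le v_*D^{-2}\int|z|^2T^2k\lesssim\varepsilon^2$. If $D<20N$, use $T/(D+|z|^2)=1-1/\bar s$ and $|z|^2\le M\bar s$. They give $|\mathbf e|^2\le M\langle\omega(\bar s)\rangle_k$, and Lemma 2 applies with $M\asymp N$.

**The Fisher information.** Put $I(\mu)=\int p|\nabla\log h|^2$. By A.1 we may take $\mu$ compactly supported. Then $p$, $h$ and their derivatives have Gaussian decay, and integration by parts gives
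$$I=\int h\,\Delta q-\int\log h\,\Delta p.\tag{8}$$

*Case $D\ge20N$.* Since $\int\Delta q=0$,
$$I=\int(h-1)\,\Delta(q-p)+\int(h-1-\log h)\,\Delta p.$$
We have $\Delta(q-p)/q=\langle\Delta k/k-vT\rangle_k$. By Cauchy–Schwarz and Lemma 1(c), the first integral is $\lesssim\varepsilon^2\sqrt N$.

For the second, use $0\le\sqrt h\,(h-1-\log h)\le(h-1)^2$. The upper bound follows from $\log h\ge2(h-1)/(h+1)$ for $h\ge1$, and from $-\log h\le(1-h)/\sqrt h$ for $h\le1$. The second integral is thus at most
$$\sqrt{2N}\Big(\int q\,(h-1)^4\Big)^{1/2}\lesssim\varepsilon^2\sqrt N.$$

*Case $D<20N$.* By (4),
$$\frac{\Delta k}k\le\frac{D(\bar s-1)}{\bar s^2}+\frac2{\bar s}\le D\sqrt{\omega(\bar s)}+2\omega(\bar s)+4.$$
Lemma 2 gives $\int h\,\Delta q=\mathbb E_p\langle\Delta k/k\rangle_k\lesssim\sqrt D\lesssim\sqrt N$. Also $h\le v_*$ and $p\{h<e^{-t}\}\le e^{-t}$, so $\|\log h\|_{L^2(p)}\lesssim1+\log(M/D)$. The second term of (8) is therefore $\lesssim\sqrt N(1+\log(M/D))$.

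In both cases $I\lesssim\sqrt N\log(1+\varepsilon^2)$. With (5) and (7), this proves the upper bound. ∎

### A.3 Proof of Theorem 1: lower bound

The next lemma collects the standard random coding and soft covering arguments (Poltyrev, 1994; Han and Verdú, 1993) in the form we need.

Fix a dimension $d$ and a centered ball $B_R\subset\mathbb R^d$. Let $U$ be the uniform law on a cube of volume $J|B_R|$. A *random code* $\nu$ is the empirical measure of $J$ independent samples from $U$.

**Lemma 3.** *Limits below are as $J\to\infty$.*

*(a) If $a\in L^1$, $S$ is Borel and $A=\operatorname{supp}\nu+S$, then $\mathbb E\big|\int_Aa*\nu-\int_Sa\big|\le\|a\|_1|S|/|B_R|$.*

*(b) If $b\in L^1\cap L^2$, then $\limsup\mathbb E\|b*(\nu-U)\|_1\le|B_R|^{1/2}\|b\|_2$.*

*(c) If also $\int b=0$, and $g$ is a positive, radially nonincreasing density, then*
$$\limsup\mathbb E\|b*\nu\|_1\le3\Big(g(B_R)\int b^2/g\Big)^{1/2}.$$

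*Proof.* (a) Let $y_i$ be a codeword. If $z\in S$, then $y_i+z\in A$. If $z\notin S$, this has probability at most $|S|/|B_R|$, by a union bound over the other codewords. Integrate against $|a(z)|$ and average over $i$.

(b) By truncation, assume that $b$ has compact support. At each point, $b*(\nu-U)$ has mean zero and variance at most $\|b\|_2^2/(J^2|B_R|)$. It vanishes outside a fixed set of volume $(1+o(1))J|B_R|$. Integrate the standard deviation over that set.

(c) Split $b=b_0+b_1$ into its parts inside and outside $B_R$, and put $\chi^2=g(B_R)\int b^2/g$. Cauchy–Schwarz gives $\|b_0\|_1\le\chi$. Outside $B_R$ we have $g\le g(B_R)/|B_R|$, so $|B_R|\,\|b_1\|_2^2\le\chi^2$. As the cube grows, $\|b_1*U\|_1\to|\int b_1|=|\int b_0|\le\chi$. Apply (b) to $b_1$ and add the three terms. ∎

**Step 1: codes near capacity.** We show that, for $N$ above an absolute constant and all $D\ge3$,
$$\sup_\mu I(\mu)\gtrsim\sqrt N\log(1+\varepsilon^2).\tag{9}$$

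Take a random code in $\mathbb R^N$ with $R^2=N+2\sqrt N$ and $J$ sufficiently large. Let $p^\tau,q^\tau,h^\tau$ correspond to the data law $\nu*\varphi_\tau$, and set $H(\tau)=\mathrm{KL}(p^\tau\|q^\tau)$. Both densities solve the heat equation in $\tau$, and $p^\tau,h^\tau$ still have Gaussian decay. Differentiating and using (8) gives the relative de Bruijn identity (see Verdú, 2010):
$$H'(\tau)=-\tfrac12I(\nu*\varphi_\tau).$$
It suffices to find a code with
$$H(0)-H(t)\gtrsim\log(1+\varepsilon^2),\qquad t=K/\sqrt N,\tag{10}$$
where $K\ge24$ is an absolute constant. We take $N$ large enough that $t\le1$.

Let $S=\{|T|\le\sqrt{N/2}\}$. For large $N$,
$$\varphi(S)\ge\tfrac13,\qquad|S|/|B_R|\le e^{-\sqrt N/6},\qquad k(S)\le(D/M)^{1/4}\varphi(S).\tag{11}$$
The first bound is the central limit theorem. The second holds because $|z|^2\le N+\sqrt N$ on $S$. The third follows from Lemma 1, since $\psi\le N/(4M)\le\frac14\log(M/D)$ on $S$.

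Next, $R^2/(1+t/2)\le N-K\sqrt N/4$. Chebyshev's inequality gives
$$\varphi_\tau(B_R)\le32/K^2\quad\text{for }\tau\ge1+t/2,\qquad\pi\{s<1-t/2\}\le8\varepsilon/K^2.\tag{12}$$

Put $A=\operatorname{supp}\nu+S$. In each case below we use two bounds from Lemma 3. By Markov's inequality, one code satisfies both up to an absolute factor.

*Case $\varepsilon\ge\varepsilon_0$, with $\varepsilon_0$ a large constant.* We have $p^0(A)\ge1/3$. Lemma 3(a) and (11) give $q^0(A)\lesssim(D/M)^{1/4}$, because $D/M\ge3/(N+3)$. Data processing yields
$$H(0)\ge p^0(A)\log\frac1{q^0(A)}-\log2\ge\tfrac1{12}\log(M/D)-C.$$

Let $k^+$ be the mixture $k$ conditioned on $s\ge1$. The median of $\chi_D^2$ is below $D$, so $k\ge k^+/2$. Apply Lemma 3(c) with $b=(\varphi-k^+)*\varphi_t$ and $g=\frac12(\varphi+k^+)*\varphi_t$. Since $|b|\le2g$, (12) gives $\|b*\nu\|_1\lesssim1/K$.

On $\{h^t>4\}$ we have $p^t\le2\,b*\nu$. Hence $H(t)\le\log4+(C/K)\log v_*$. Choosing first $K$ and then $\varepsilon_0$ large proves (10).

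*Case $\varepsilon<\varepsilon_0$.* Here $\|v-1\|_{L^4(k)}\lesssim\varepsilon$. This is Lemma 1(c) if $\varepsilon\le1/20$, and follows from Lemma 1(a) otherwise.

Put $a=\varphi-k$. Then $\|a\|_1\lesssim\varepsilon$, and (11) gives $\int_Sa\gtrsim\varepsilon$. For large $N$, Lemma 3(a) gives $p^0(A)-q^0(A)\gtrsim\varepsilon$. By Pinsker's inequality, $H(0)\gtrsim\varepsilon^2$.

Now take $b=a*\varphi_t$ and $g=k*\varphi_t$. Cauchy–Schwarz gives $\int b^2/g\le\int a^2/k\lesssim\varepsilon^2$, and (12) gives $g(B_R)\lesssim K^{-2}$. By Lemma 3(c), $\|h^t-1\|_{L^1(q^t)}=\|b*\nu\|_1\lesssim\varepsilon/K$. Hölder's inequality then gives
$$H(t)\le\|h^t-1\|^2_{L^2(q^t)}\le\|h^t-1\|_{L^1(q^t)}^{2/3}\,\|v-1\|_{L^4(k)}^{4/3}\lesssim K^{-2/3}\varepsilon^2.$$
A new, sufficiently large choice of $K$ proves (10). This establishes (9).

**Step 2: an ambiguous noise level.** We show that $\mathcal E^*\gtrsim N/D$ whenever $\varepsilon\ge\varepsilon_1$, for a large constant $\varepsilon_1$.

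Let $\beta=1/(4\sqrt D)$, and let $\mu$ be the equal mixture of a point mass at $0$ and $\mathcal N(0,\beta I)$. Extending $\pi$ by zero, the two posterior means of the data are
$$x-f_\infty=\frac{\beta x}{1+\beta}\cdot\frac{\varphi_{1+\beta}(x)}{\varphi(x)+\varphi_{1+\beta}(x)},\qquad x-f_D=\beta x\,\frac{\int\tau^{-1}\varphi_\tau(x)\,\pi(\tau-\beta)\,d\tau}{\int\varphi_\tau(x)\,[\pi(\tau)+\pi(\tau-\beta)]\,d\tau}.$$

Draw $x$ from the component $\varphi$ of $p$, and let $N\beta^2=\varepsilon/16\to\infty$. With probability tending to one, $\big||x|^2/N-1\big|\le\beta/2$. Also $\varphi_{1+\beta}(x)/\varphi(x)\to0$ in probability, since $\int\sqrt{\varphi\varphi_{1+\beta}}\le e^{-cN\beta^2}$. So $|x-f_\infty|=o(\beta|x|)$ in probability.

The probability measure proportional to $\varphi_\tau(x)\,d\tau$ is the law of $|x|^2/\chi^2_{N-2}$. For $x$ as above, it gives $[1-\beta,1+\beta]$ mass tending to one. By (3), $\pi\lesssim\pi(1)$ everywhere and $\pi\gtrsim\pi(1)$ on $[1-2\beta,1]$. Hence $|x-f_D|\gtrsim\beta|x|$, and $\mathcal E(\mu)\gtrsim N\beta^2\asymp N/D$.

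**Step 3: combining the bounds.** For large $N$, (5), (7) and (9) give
$$\mathcal E^*\ge c\sqrt N\log(1+\varepsilon^2)-C\frac{N^2}{DM}.$$
If $\varepsilon\ge\varepsilon_1$, Step 2 also gives $\mathcal E^*\gtrsim N^2/(DM)$, and the two inequalities imply (2). If $\varepsilon<\varepsilon_1$, then $N^2/(DM)\le\varepsilon^2\lesssim\log(1+\varepsilon^2)$, so the first term dominates. Thus (2) holds for all $N\ge N_0$, with $N_0$ absolute.

For each of the finitely many $N<N_0$, it remains to show $\inf_{D\ge3}D^2\mathcal E^*>0$. Let $\mu$ be uniform on $\pm e_1$. The first coordinates of the two posterior means are
$$\tanh x_1\qquad\text{and}\qquad\tanh\Big(\frac M2\operatorname{artanh}\frac{2x_1}{D+1+|x|^2}\Big).$$
For each finite $D$ they differ, since the second tends to $0$ as $x_1\to\infty$. As $D\to\infty$, $D$ times the second minus the first tends to $x_1(N-1-|x|^2)\operatorname{sech}^2x_1$. By Fatou's lemma, the positive function $D\mapsto D^2\mathcal E(\mu)$ is lower semicontinuous and has positive lower limit at infinity. Its infimum is therefore positive. ∎

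### A.4 Proof of Theorem 2

Fix an integer $\ell\ge1$ with $3/(4\ell+12)<\kappa$. Constants here may depend on $\ell$, and $N$ is large. Let $n$ be the largest odd integer with $n^{2\ell+6}\le N$. Put
$$m=n^{\ell+3},\qquad N_1=n^\ell m\le Nn^{-3},\qquad N_2=N-N_1,\qquad\delta=n^{-\ell/2-1}.$$
Let $R^2$ be the median of $\chi^2_m$, and let $R_\pm^2=R^2\pm n^{1/4}$. The symbol $\zeta$ denotes any quantity of size $O(e^{-cn^{1/4}})$.

We build data $Y=(Y^{(1)},Y^{(2)})\in\mathbb R^{N_1}\times\mathbb R^{N_2}$ and write $X=Y+Z$, with $Z$ standard Gaussian. The first part consists of $n^\ell$ blocks of dimension $m$.

**Step 1: one block.** Let $\mathbb F$ be a field of characteristic two with $n<|\mathbb F|\le2n$. Draw independent random codes $\nu_a$, $a\in\mathbb F$, in one large cube of $\mathbb R^m$, with radius parameter $R$. Put $\varphi^{\rm out}=\varphi\,1_{|z|>R_+}$. Some realization has both of these properties for every $a$:

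1. If $Y_i\sim\nu_a$, then with probability $1-\zeta$ no codeword other than $Y_i$, from any of the codes, lies within $R_-$ of $Y_i+Z_i$.
2. $\|\varphi^{\rm out}*(\nu_a-U)\|_1\le\zeta$.

Indeed, the expected failure probability in property 1 is at most $|\mathbb F|(R_-/R)^m$. For property 2, use Lemma 3(b) and $\|\varphi^{\rm out}\|_2^2\le1/|B_{R_+}|$, which give the bound $(R/R_+)^{m/2}$. Markov's inequality and a union bound give the realization.

**Step 2: hiding a bit.** Draw a uniform secret in $\mathbb F$, and let $B\in\{0,1\}$ be a balanced function of it. Shamir's scheme (1979) splits the secret into $n$ shares in $\mathbb F$. Any majority of the shares determines the secret, and any minority is independent of it.

Apply the scheme independently to each share, recursively to depth $\ell$, as in Benaloh and Leichter (1988). Call a set of leaves *authorized* if its indicator has recursive majority $1$. By induction, authorized sets determine the secret, and the shares in any other set are independent of it. Given the leaf shares $a_i$, draw the blocks $Y_i\sim\nu_{a_i}$ independently. This defines $Y^{(1)}$.

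Let $E_-\subset E\subset E_+$ be the events that $\{i:|Z_i|\le r\}$ is authorized, for $r=R_-,R,R_+$. The probability that $n$ independent bits have majority $1$ has derivative $O(\sqrt n)$ in their common bias. The density of $\chi_m^2$ is $O(m^{-1/2})$. Hence
$$\mathbb P(E_+\setminus E_-)\lesssim n^{\ell/2}n^{1/4}m^{-1/2}=n^{-5/4}.$$

Set $\eta(x)=\mathbb P(B=1\mid X^{(1)}=x)$. We claim that
$$\mathbb E\big|\eta(X^{(1)})-\tfrac12-(B-\tfrac12)1_E\big|\lesssim n^{-5/4}.\tag{13}$$

Let $G$ be the event that the observed blocks lying within $R_-$ of a codeword form an authorized set. It is determined by $X^{(1)}$. By property 1, $\mathbb P(G\triangle E_-)\le\zeta$, and reading off those codewords recovers $B$ on $G$, except with probability $\zeta$. Thus $\mathbb E[|\eta-B|;G]\le\zeta$.

Next, put $u=\operatorname{sign}(\eta-\frac12)1_{G^c}$, a function of $X^{(1)}$. Then
$$\mathbb E[|\eta-\tfrac12|;G^c]=\mathbb E[(B-\tfrac12)u]\le\mathbb E[(B-\tfrac12)u;E_+^c]+\mathbb P(E_+\setminus G).$$
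The last probability is $O(n^{-5/4})$.

On $E_+^c$, condition on the unauthorized set $\{i:|Z_i|\le R_+\}$. Replace each $Y_i$ outside this set by an independent sample from $U$. By property 2 and $\mathbb P(|Z_i|>R_+)\gtrsim1$, this changes the conditional law of $(B,X^{(1)})$ by $\zeta$ in total variation. After the replacement, $X^{(1)}$ is independent of the fair bit $B$. So the first term on the right is at most $\zeta$. Since $\mathbb P(G\triangle E)\lesssim n^{-5/4}$, (13) follows.

**Step 3: sensitivity to the noise.** This step uses the noise sensitivity of recursive majority (Mossel and O'Donnell, 2003). Let $Z'$ be an independent copy of $Z^{(1)}$, and set
$$X^\alpha=\big(Y^{(1)}+Z^{(1)}\cos\alpha+Z'\sin\alpha,\;X^{(2)}\big).$$
Let $E'$ be the event $E$ for the noise rotated by $\alpha=\delta$. Let $\rho_j$ be the probability that this rotation changes the majority bit at a given node of height $j$.

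First, $\rho_0\asymp\delta$. The two noise vectors of a block can be written as $V\cos\frac\delta2\mp V'\sin\frac\delta2$, with $V,V'$ independent standard Gaussians. Let $\gamma$ be the cosine of the angle between $V$ and $V'$. Up to a null set, the leaf changes exactly when
$$\Big||V|^2\cos^2\tfrac\delta2+|V'|^2\sin^2\tfrac\delta2-R^2\Big|<|V||V'||\gamma|\sin\delta.$$
The variables $|V|,|V'|,\gamma$ are independent.

For the upper bound, discard the event $|V|^2>2m$, which has probability at most $e^{-cm}$. The density bound for $|V|^2$ gives $\rho_0\lesssim\delta\,\mathbb E|V'||\gamma|+e^{-cm}\lesssim\delta$.

For the lower bound, restrict to $\big||V'|^2-m\big|\le\sqrt m$ and $|\gamma|\ge m^{-1/2}$, an event of probability $\gtrsim1$. The inequality then holds for $|V|^2$ in an interval of length $\gtrsim\delta\sqrt m$ within $O(\sqrt m)$ of $m$. The density of $|V|^2$ there is $\gtrsim m^{-1/2}$, so $\rho_0\gtrsim\delta$.

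At every node, both bits are fair, and so their common value is fair given that they agree. A set of $n-1$ independent fair bits is tied with probability $\asymp n^{-1/2}$. Changing the children one at a time gives $\rho_{j+1}\lesssim\sqrt n\,\rho_j$. The event that exactly one child changes and the others tie gives $\rho_{j+1}\gtrsim\sqrt n\,\rho_j(1-\rho_j)^{n-1}$.

The upper bound shows that $\rho_j\lesssim n^{-3/2}$ for $j<\ell$. Hence $\mathbb P(E\triangle E')=\rho_\ell\asymp n^{\ell/2}\delta=1/n$. Apply (13) before and after the rotation, viewing $\eta$ as a function of the first $N_1$ coordinates. This gives
$$\mathbb E|\eta(X^0)-\eta(X^\delta)|\gtrsim1/n.\tag{14}$$

**Step 4: linking the bit to the noise level.** Let $\theta=N_2^{-1/2}$ and $Y^{(2)}=B\sqrt\theta\,W$, with $W$ an independent standard Gaussian. This completes the definition of $\mu$, which does not depend on $D$.

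Let $Q=\langle T^2\rangle_\varphi$ and $T_2=|Z^{(2)}|^2-N_2$. We have $\mathbb E|T^2-T_2^2|\lesssim\sqrt{N_1N}\le Nn^{-3/2}$. The two parts are independent given $B$, so
$$\langle T_2^2\rangle_\varphi=w_0+\frac{\eta\Lambda}{\eta\Lambda+1-\eta}(w_1-w_0),$$
where $w_j=\mathbb E[T_2^2\mid X^{(2)},B=j]$ and $\Lambda=(\varphi_{1+\theta}/\varphi)(X^{(2)})$.

Put $\xi=(|X^{(2)}|^2-N_2)/\sqrt{N_2}$. By the central limit theorem, the event $\xi\in[-1,0]$ has probability $\gtrsim1$ given either value of $B$. On this event, $\log\Lambda=\xi/2-1/4+o(1)$ and $w_0=N_2\xi^2$. Given $B=1$ and $X^{(2)}$, the noise $Z^{(2)}$ has law $\mathcal N\big(\frac{X^{(2)}}{1+\theta},\frac\theta{1+\theta}I\big)$. Hence $w_1=N_2(\xi-1)^2+O(\sqrt N)$.

On this event, then, $w_1-w_0\ge N/2$, and the fraction above has derivative $\gtrsim1$ in $\eta$. With (14) and conditional independence, we obtain
$$\mathbb E|Q(X^0)-Q(X^\delta)|\ge cN/n-CNn^{-3/2}\gtrsim N/n.\tag{15}$$

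**Step 5: returning to the field.** Let $D\ge N^{1+\kappa}$, so that $\varepsilon=o(1/n)$. Since $v_*/h=\langle e^\psi\rangle_\varphi$,
$$\langle\psi\rangle_\varphi\le\log(v_*/h)\le\langle e^\psi\rangle_\varphi-1.$$
The difference of the outer terms has $p$-mean at most $\frac12\int\psi^2e^\psi\varphi=\frac{v_*}2\int\psi^2k\lesssim\varepsilon^2$. With Lemma 1(b), this gives
$$\mathbb E_p|\log(v_*/h)-Q/(4M)|\lesssim\varepsilon^2.$$
So (15) implies $\mathbb E|\log h(X^0)-\log h(X^\delta)|\gtrsim\varepsilon/n$.

We finish with the Maurey–Pisier rotation argument (Pisier, 1986). Each $X^\alpha$ has law $p$. Its derivative in $\alpha$ is a standard Gaussian on the first $N_1$ coordinates, independent of $X^\alpha$. Therefore
$$\mathbb E|\log h(X^0)-\log h(X^\delta)|\le\delta\,\mathbb E_p|\nabla\log h|.$$
It follows that
$$\mathbb E_p|\nabla\log h|\gtrsim\varepsilon n^{\ell/2}\asymp\varepsilon N^{1/4-3/(4\ell+12)}.$$
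By (7), $\mathbb E_p|\mathbf e|\lesssim\varepsilon$. The theorem follows from (5) and the choice of $\ell$. ∎

### A.5 Proof of Theorem 3

Rescale so that $\sigma_{\max}=1$. Constants in this proof depend only on $N$.

**Existence and length.** We use Proposition 8.1.8 of Ambrosio, Gigli and Savaré (2008) in the following form. Suppose a weakly continuous family of probability laws solves the continuity equation on a compact time interval. Suppose the velocity is locally bounded and locally Lipschitz in space, uniformly in time, and has finite integrated mean speed. Then the ODE has a solution on the whole interval from almost every initial point, and it transports the laws.

Apply this backward in time to the laws of $Y+\sigma Z$, with $Y\sim\mu$ and $Z\sim\varphi$ or $Z\sim k$. Their velocities are the fields (1). Their mean squared speeds are at most $\mathbb E|Z|^2\le3N$.

Thus $x^\infty_\sigma\sim p_\sigma$. Since $\varphi\le v_*k$, the law of $x_\sigma^D$ is at most $v_*\lesssim1$ times the Student marginal. By Minkowski's inequality, the length of either path over $(0,\sigma]$ has $L^2$ norm $\lesssim\sigma$. This proves existence and continuity at $0$. It also proves the stated bound for bounded $D$, so assume from now on that $D$ is large.

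**A good event.** Write $x_\sigma=x_\sigma^\infty$ and $\rho(\sigma)=\sigma^Np_\sigma(x_\sigma)\le1$. Let $\Sigma$ be the Gaussian posterior covariance of $z$ at $(x_\sigma,\sigma)$. Then $\sigma\nabla f_\infty=I-\Sigma$, and the continuity equation gives
$$\frac{d\log\rho}{d\log\sigma}=\operatorname{tr}\Sigma\ge0.$$

Let $\rho_0=D^{-1/10}=\alpha^{2N+2}$ and $G=\{\rho(\alpha)\ge\rho_0\}$. Splitting according to whether $|x_\alpha|>2/\alpha$,
$$\mathbb P(G^c)\le\mathbb P(|x_\alpha|>2/\alpha)+|B_{2/\alpha}|\,\rho_0\,\alpha^{-N}\le\mu\{|y|>1/\alpha\}+C\alpha^2.\tag{16}$$
On $G$ we have $\rho\ge\rho_0$ throughout $[\alpha,1]$, and $\exp\int_\alpha^1\operatorname{tr}\Sigma\,\frac{d\sigma}\sigma\le1/\rho_0$.

**Comparison on $G$.** First,
$$\sup_z(1+|z|)\,|k(z)-\varphi(z)|\lesssim1/D.$$
To see this, expand $k=\mathbb E\varphi_s$ to second order at $s=1$. For $j=1,2$ we have $(1+|z|)|\partial_s^j\varphi_s(z)|\lesssim1+s^{-N/2-2}$. Also $\mathbb E(s-1)=2/(D-2)$ and $\mathbb E[(s-1)^2(1+s^{-N/2-2})]\lesssim1/D$.

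Now regard the numerator and denominator of $f_\infty(x_\sigma+\sigma w,\sigma)$ in (1) as functions of $w$. They are bounded, together with their first two derivatives. For $|w|\le D^{-1/2}$ and $\sigma\in[\alpha,1]$, the denominator is at least $\rho_0/2$. Replacing $\varphi$ by $k$ changes each of them by $O(1/D)$. For such $w$, therefore,
$$f_D(x_\sigma+\sigma w,\sigma)-f_\infty(x_\sigma,\sigma)=(I-\Sigma)w+O(\rho_0^{-3}/D).$$

Take $w=(x^D_\sigma-x_\sigma)/\sigma$ and $t=\log(1/\sigma)$. Then $w=0$ at $t=0$, and while $|w|\le D^{-1/2}$,
$$\frac{dw}{dt}=\Sigma w+O(\rho_0^{-3}/D).$$
Since $\|\Sigma\|\le\operatorname{tr}\Sigma$, Grönwall's inequality gives
$$|w|\lesssim\rho_0^{-4}D^{-1}\log(1/\alpha)\lesssim D^{-3/5}\log D.$$
For large $D$ this bound is strictly below $D^{-1/2}$, so it holds on all of $[\alpha,1]$.

**Conclusion.** On $G$, the distance between the paths is at most $D^{-1/2}$ plus their lengths over $(0,\alpha]$. This contributes $O(\alpha)$ in expectation. On $G^c$, the distance is at most the sum of their total lengths, which contributes $O(\mathbb P(G^c)^{1/2})$ by Cauchy–Schwarz. Inequality (16) completes the proof. ∎
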